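# The resolution limit of kernel support vector machines in high-dimension, low-sample-size settings under a spiked model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fine a class boundary a kernel support vector machine (SVM) can learn from high-dimension, low-sample-size data under a spiked model. Let $N$ be the sample size and $\omega$ the frequency at which the class probabilities vary along the spikes. Put $r^2=2\operatorname{tr}(\Sigma_*)/\lambda$, where $\lambda$ is the size of the spikes and $\Sigma_*$ is the non-spiked covariance. We prove that the hard-margin SVM with a Gaussian kernel of scale $4\operatorname{tr}(\Sigma_*)/\log N$ attains the Bayes error when $r\omega\le(1-\varepsilon)\log N$. For imbalanced samples this cannot be improved, even in the constant. When $r\omega\ge(1+\varepsilon)\log N$, we give separable populations on which every radial kernel, with every soft-margin constant, assigns almost all new observations to the majority class. In a second example, no bias correction restores consistency. Both lower bounds allow tuning by an oracle. Kernel SVMs therefore need $\exp\{(1+o(1))r\omega\}$ observations on problems that can be solved as soon as $N/\omega\to\infty$.

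## 1. Introduction

In high-dimension, low-sample-size (HDLSS) data, a few directions often carry a fixed share of the variance. If two classes differ nonlinearly along these spiked directions, a kernel SVM is a natural classifier. We study how much it can learn there.

Consider two $d$-variate populations $\pi_1,\pi_2$, with $n_i$ independent observations from $\pi_i$. Put $N=n_1+n_2$ and $q_i=n_i/N$. Given the training data, let $e(i)$ be the probability of misclassifying a new observation $x_0$ from $\pi_i$. Write $e=q_1e(1)+q_2e(2)$, and let $e_B$ be the corresponding Bayes error. We call a rule *consistent* if $e-e_B\to0$ in probability. For separable populations this means $e(1)+e(2)\to0$. We call it *strongly inconsistent* if one of the two error rates tends to one.

Without spikes, the theory rests on the geometric representation of Hall, Marron and Neeman (2005). Nakayama, Yata and Aoshima (2017, 2020) showed that imbalance biases the SVM, constructed bias corrections, and studied the scale of the Gaussian kernel. With spikes, Chang, Ahn and Jung (2021) obtained perfect linear classification when the mean difference has a large component outside the spiked subspace.

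Nakayama (2026) derived the random limit of the linear SVM under a spiked model and modified its bias term. In Section 12 of that paper, problem (i) asks how the scale of the Gaussian kernel should change under spikes, and problem (v) concerns the soft margin. For populations with a common non-spiked part, we find the optimal scale. We also bound what can be gained from other kernels, soft margins and bias corrections.

### 1.1. Existing kernel theory and its limitation

El Karoui (2010) showed that high-dimensional noise adds a constant to the off-diagonal squared distances in a kernel matrix. The resulting excess on the diagonal acts as a ridge, as in Liang and Rakhlin (2020). We use both ideas in Section 3.

The closest lower-bound idea is due to Belkin (2018). For a fixed smooth radial kernel, he showed that the fat-shattering dimension of a ball in its Hilbert space is polylogarithmic in the radius. The constants depend on the kernel, and rough kernels are not covered. In fixed dimension, narrowing the Gaussian kernel does give polynomial rates (Steinwart and Scovel, 2007). The polynomial approximation barrier of Donhauser, Wu and Yang (2021) concerns a diverging ratio of the trace to the largest eigenvalue. Under our model this ratio is bounded.

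These results leave open whether a narrow, rough or data-dependent kernel can resolve fine structure along a spike. They also give no sharp threshold for the classification error.

### 1.2. Contributions of this paper

Write the Gaussian kernel as $\exp(-\|x-x'\|^2/\gamma)$, and put
$$T_N=\frac{2\operatorname{tr}(\Sigma_*)}{\gamma\log N},\qquad W_N=\frac{r\omega}{\log N}.$$

(i) Suppose $(T_N,W_N)\to(T,W)$ with $W>0$. The Gaussian SVM is consistent if $W^2<4T(1-T)$, and it can be strongly inconsistent if $W^2>4T(1-T)$ (Theorems 4.1 and 5.1). The unique best value is $T=1/2$, and a simple data-driven scale attains it (Corollary 4.2).

(ii) If $\liminf W_N>1$, a separable example makes all radial kernels and all soft margins strongly inconsistent simultaneously (Theorem 5.1).

(iii) In a second example, the same threshold holds with an arbitrary intercept, and hence for every bias correction (Theorem 6.1).

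(iv) For one fixed separable pair of score distributions, every kernel SVM has error at least of order $1/\log N$ (Corollary 6.5).

(v) A kernel vote solves the examples in (ii) and (iii) whenever $\omega=o(N)$. This also shows that the lower bounds need imbalance (Section 7).

Section 2 gives the setting, and Section 3 reduces the SVM to the spiked coordinates. Section 4 proves the upper bound, and Sections 5 and 6 prove the lower bounds. Sections 7 and 8 discuss their scope. Appendix A states two standard tools.

## 2. Notation and assumptions

### 2.1. Assumptions

**(A1)** An observation from $\pi_i$ has the form
$$x=\mu_0+\sqrt\lambda\,Hs+\xi .$$
Here $H$ is $d\times m$ with orthonormal columns, and $m$ is fixed. The score $s$ has law $P_i$, with $E\|s\|^8\le M$ for a constant $M$. The noise $\xi$ is independent of $s$ and has the same law in both populations. It has mean zero and covariance $\Sigma_*$, with $H^T\xi=0$ and $\operatorname{Var}(\|\xi\|^2)\le M\operatorname{tr}(\Sigma_*^2)$.

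**(A2)** The numbers $q_1$, $q_2$ and $r^2=2\operatorname{tr}(\Sigma_*)/\lambda$ are fixed and positive.

**(A3)** As $d\to\infty$, we have $N\to\infty$ and $N^8\operatorname{tr}(\Sigma_*^2)/\lambda^2\to0$.

By (A2), the spikes have the order of the trace, as in Nakayama (2026). The variance bound in (A1) follows from his moment condition. If $\lambda\asymp d$ and $\Sigma_*$ has bounded eigenvalues, (A3) holds when $N^8/d\to0$. The laws $P_i$ may depend on $N$.

### 2.2. Notation

The training data are $(x_j,y_j)$, $1\le j\le N$, with $y_j=1$ for $\pi_1$ and $y_j=-1$ for $\pi_2$. We consider the kernels
$$K(x,x')=-\psi\Big(\frac{\|x-x'\|^2}{\lambda}\Big),\qquad \psi(v)=\int_{[0,\infty)}\frac{1-e^{-tv}}{t}\,\nu(dt).\tag{2.1}$$
Here $\nu$ is a nonzero positive measure making $\psi$ finite, and the integrand equals $v$ at $t=0$.

By Schoenberg (1938), these are, up to additive constants, all nonconstant continuous radial kernels that are conditionally positive definite in every dimension. They include the Gaussian, Laplace, Matérn and multiquadric kernels of all scales, and their mixtures. The choice $\psi(v)\propto v$ gives the linear SVM.

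For $C\in(0,\infty]$, the SVM maximizes
$$\sum_j\alpha_j-\tfrac12\alpha^TQ\alpha\quad\text{subject to}\quad 0\le\alpha_j\le C,\quad \sum_jy_j\alpha_j=0,$$
where $Q_{jl}=y_jy_lK(x_j,x_l)$. The hard margin is $C=\infty$. The rule assigns $x_0$ to $\pi_1$ if $f(x_0)\ge0$, where $f(x)=b+\sum_jy_j\alpha_jK(x,x_j)$. Let $\Pi$ denote projection onto $[0,C]$. The intercept $b$ is any number satisfying the Karush–Kuhn–Tucker conditions
$$\alpha_j=\Pi\{\alpha_j+1-y_jf(x_j)\}.\tag{2.2}$$
Rescaling $K$ and $C$ together, we assume $\psi(r^2)=1$. We put $\rho=\min(1,C)$.

Let $(s,y)$ follow the mixture of the two populations with weights $q_i$, and put $\eta(s)=E(y\mid s)$. For fixed test noise $\xi_0$, define
$$F(s)=f(\mu_0+\sqrt\lambda Hs+\xi_0),\qquad \mathcal R(F)=E_s\big[|\eta|\,1\{\operatorname{sgn}F\ne\operatorname{sgn}\eta\}\big],$$
with $\operatorname{sgn}0=1$. Then $e-e_B=E_{\xi_0}\mathcal R(F)$.

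Constants in $\lesssim$ and $O(\cdot)$ do not depend on $N,d,\omega,\psi,C$ or the data, and $N$ is always taken large enough. We write $\phi$ for the standard normal density.

## 3. Asymptotic behaviour of the discriminant function

Put $D_{jl}=\|\xi_j-\xi_l\|^2/\lambda$. Let $\Omega$ be the event that
$$|D_{jl}-r^2|\le N^{-3}\quad(0\le j<l\le N),\qquad \frac1N\sum_{j=1}^N\|s_j\|^4\le\sqrt M+1 .$$
Since $\operatorname{Var}(D_{jl})\lesssim\operatorname{tr}(\Sigma_*^2)/\lambda^2$, Chebyshev's inequality gives $P(\Omega)\to1$. We have exactly
$$F(s)=b-\sum_jy_j\alpha_j\psi(\|s-s_j\|^2+D_{0j}).$$
Let $F_0$ be the same function with each $D_{0j}$ replaced by $r^2$, and put
$$S=-\sum_{j,l}y_jy_l\alpha_j\alpha_l\,\psi(\|s_j-s_l\|^2+r^2).$$

**Lemma 3.1.** *On $\Omega$, the following hold for all $\psi$ and $C$.*

(a) *We have $S\ge0$, $\|\alpha\|\le2\rho\sqrt N$, and $S+\|\alpha\|^2\le\sum_j\alpha_j+O(N^{-1})$.*

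(b) *Uniformly, $F=F_0+O(\rho N^{-2})$ and $\alpha_j=\Pi\{1-y_jF_0(s_j)+O(\rho N^{-2})\}$.*

(c) *Let $m=1$ and fix $a<r$. Then $F$ and $F_0$ are holomorphic near the strip $|\operatorname{Im}z|\le a$, and on this strip*
$$|F(z)-F(0)|+|F_0(z)-F_0(0)|\lesssim\rho N(1+|z|^2).$$

*Proof.* The function $\psi$ is concave and increasing with $\psi(0)=0$, so $\psi'\le2/r^2$ on $[r^2/2,\infty)$. Hence
$$K(x_j,x_l)=-\psi(\|s_j-s_l\|^2+r^2)+1\{j=l\}+O(N^{-3}).\tag{3.1}$$
The function $\psi(\cdot+r^2)-1$ has the form (2.1) with measure $e^{-tr^2}\nu(dt)$. On the hyperplane $\sum y_j\alpha_j=0$ we therefore have $S\ge0$ and
$$\alpha^TQ\alpha=S+\{1+O(N^{-2})\}\|\alpha\|^2 .$$
In particular, a maximizer exists. By (2.2),
$$\alpha^TQ\alpha=\sum_j\alpha_jy_jf(x_j)\le\sum_j\alpha_j\le\sqrt N\|\alpha\|.$$
Together with $\alpha_j\le C$, this proves (a).

Now $\sum\alpha_j\le2\rho N$. The bound on $\psi'$ gives the first part of (b). By (3.1), $f(x_j)=F_0(s_j)+y_j\alpha_j+O(\rho N^{-2})$, and substitution in (2.2) gives the second part.

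For $\operatorname{Re}v>0$,
$$|1-e^{-tv}|\le\min(t|v|,2)\le4(1+|v|/r^2)(1-e^{-tr^2}).$$
Thus $\psi$ is holomorphic in the right half-plane, and $|\psi(v)|\le4(1+|v|/r^2)$. On the strip, $(z-s_j)^2+D_{0j}$ and $(z-s_j)^2+r^2$ have positive real parts. Finally, $\sum\alpha_j(1+s_j^2)\lesssim\rho N$ by the Cauchy–Schwarz inequality. This proves (c). ∎

**Remark 3.2.** The width of the strip in (c) is set by the noise alone. Even a rough kernel gives a discriminant function that is analytic in the score, because a new observation stays at distance at least about $r\sqrt\lambda$ from all training points.

## 4. The choice of the scale parameter

We measure the complexity of the populations by a frequency $\omega=\omega_N\ge1$.

**(B)** There are continuous functions $f_N$ with $|f_N|\le\log N$, whose distributional Fourier transforms are supported in the ball of radius $\omega$, such that
$$E\{1-yf_N(s)\}_+^2\le E(1-\eta^2)+o(1).$$

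If $\eta:\mathbb R^m\to[-1,1]$ has its spectrum in that ball, (B) holds with $f_N=\eta$.

**Theorem 4.1.** *Assume (A1)–(A3) and (B). Let $\gamma$, which may depend on the training data, satisfy $T_N\to T\in(0,1)$ in probability. If $\limsup W_N^2<4T(1-T)$, the hard-margin Gaussian SVM is consistent.*

*Proof.* Put $t=\lambda/\gamma$, so that $tr^2=T_N\log N$, and let $\kappa=(e^{tr^2}-1)^{-1}$. Then $F_0$ is a constant plus
$$g(s)=\kappa\sum_jy_j\alpha_je^{-t\|s-s_j\|^2}.$$
In the norm of Appendix A.1, $S=\|g\|_t^2/\kappa$.

*Step 1. A comparison function.* Let $\chi(s)=\prod_{k\le m}\operatorname{sinc}(s^{(k)}/\sqrt m)$, where $\operatorname{sinc}u=(\sin u)/u$. Put $g_*(s)=f_N(s)\chi(s/\log N)$. Its spectrum lies in the ball of radius $\omega+1$, and $\|g_*\|_{L^2}^2\lesssim(\log N)^{m+2}$. By (A.1),
$$\|g_*\|_t^2/\kappa\le N^{T+W_N^2/(4T)+o_P(1)}=o_P(N).$$
Also $|g_*-f_N|\le\|s\|^2/\log N$. Put $\zeta_j=\{1-y_jg_*(s_j)\}_+$, so that $\zeta_j\le1+\log N$. Condition (B) and Chebyshev's inequality give
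$$\|\zeta\|^2/N\le E(1-\eta^2)+o_P(1).$$

*Step 2. The empirical loss.* By the reproducing property,
$$\sum_j\alpha_j\le\frac{\langle g,g_*\rangle_t}{\kappa}+\alpha^T\zeta\le\frac{S+\|\alpha\|^2}{2}+\frac{\|g_*\|_t^2/\kappa+\|\zeta\|^2}{2}.$$
Lemma 3.1(a) then yields
$$(S+\|\alpha\|^2)/N\le E(1-\eta^2)+o_P(1).\tag{4.1}$$
Let a bar denote truncation to $[-1,1]$. We have $(y-\bar v)^2\le(1-yv)_+^2$ for $y=\pm1$. By Lemma 3.1(b) and (4.1),
$$\frac1N\sum_j\{y_j-\bar F_0(s_j)\}^2\le E(1-\eta^2)+o_P(1).$$

*Step 3. The population loss.* Put $t_1=2T(\log N)/r^2$. With probability tending to one, $t_1/4\le t\le t_1$, and (A.1) and (4.1) give
$$\|g\|_{t_1}^2\le2^m\kappa S\le N^{1-T/2}.$$
By (A.2), the empirical loss in Step 2 differs from $E(y-\bar F_0)^2$ by $o_P(1)$. Since
$$E(y-\bar F_0)^2=E(1-\eta^2)+E(\bar F_0-\eta)^2,$$
we obtain $E(\bar F_0-\eta)^2=o_P(1)$. Hence $\mathcal R(F)\le E|\bar F-\eta|=o_P(1)$. As $\mathcal R\le1$, averaging over $\xi_0$ completes the proof. ∎

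**Corollary 4.2.** *Assume (A1)–(A3), (B) and $\limsup W_N<1$. The hard-margin Gaussian SVM is consistent with the scale*
$$\hat\gamma=\frac{2}{\log N}\min_{j\ne l}\|x_j-x_l\|^2 .$$

*Proof.* On $\Omega$, half of the scores lie in a fixed ball, so $\min_{j\ne l}\|s_j-s_l\|\to0$. Thus $\hat\gamma=\{4+o(1)\}\operatorname{tr}(\Sigma_*)/\log N$, and $T=1/2$. ∎

This scale requires no knowledge of $\omega$, $\lambda$ or the number of spikes.

## 5. The strong inconsistency of all radial kernels

Consider alternating stripes along a single spike.

**(E1)** Let $m=1$ and $q_1>q_2$. The scores have densities
$$p_1(s)=2\phi(s)1\{\sin\omega s>0\},\qquad p_2(s)=2\phi(s)1\{\sin\omega s<0\}.$$

Here $e_B=0$, and (B) holds with $f_N(s)=(\log N)\sin\omega s$. Corollary 4.2 therefore gives $e(1)+e(2)\to0$ when $\limsup W_N<1$.

**Theorem 5.1.** *Assume (A1)–(A3) and (E1).*

(a) *If $\liminf W_N>1$, then in probability*
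$$\sup_{\psi,C}e(1)\to0,\qquad\inf_{\psi,C}e(2)\to1 .$$

(b) *For the Gaussian kernel, the same limits hold uniformly in $C$ if $T_N\to T\in[0,\infty)$ in probability, $W_N\to W\in(0,\infty)$, and $W^2>4T(1-T)$.*

*Proof.* We show that $F$ is close to a positive constant. Define
$$\bar\alpha_2=\min(C,2q_1),\qquad \bar\alpha_1=q_2\bar\alpha_2/q_1,\qquad b_0=1-\bar\alpha_1 .$$
Checking the cases $C\ge2q_1$ and $C<2q_1$ gives
$$b_0\ge q_1-q_2,\qquad \bar\alpha_1=\Pi(1-b_0),\qquad\bar\alpha_2=\Pi(1+b_0).$$
Moreover, $\bar\alpha_i\le2\rho$, and $\bar\alpha_1$ has distance at least $c_1\rho$ from both $0$ and $C$, for a constant $c_1>0$. We work on $\Omega$ and put
$$G=(F_0-b_0)/\rho,\qquad\beta_j=y_j\alpha_j/\rho,\qquad \mathcal E=S/\rho^2=\sum_j\beta_jG(s_j).$$
Steps 1–5 prove (a).

*Step 1. High frequencies are negligible.* Choose $a<r$ and $\varepsilon\in(0,1)$ with $(1-\varepsilon)a\omega\ge(1+\varepsilon)\log N$. Let $h=\{G-G(0)\}\phi$. By Lemma 3.1(c), shifting the contour to $\operatorname{Im}z=\pm a$ gives $|\hat h(\tau)|\lesssim Ne^{-a|\tau|}$. Therefore
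$$\sum_{k\ge1}|\hat h(k\omega)|+\int_{|\tau|\ge(1-\varepsilon)\omega}|\hat h(\tau)|\,d\tau\to0.\tag{5.1}$$
The Fourier series of $\operatorname{sgn}\sin$ has uniformly bounded partial sums and no constant term. Integrating it term by term gives
$$\int G\,(p_1-p_2)=2\int h(s)\operatorname{sgn}(\sin\omega s)\,ds\to0.\tag{5.2}$$

*Step 2. Bounds on derivatives.* Since $e^{-tu^2}=E\cos(\tau u)$ for $\tau\sim N(0,2t)$,
$$1-\psi(u^2+r^2)=\int\frac{\cos\tau u-1}{\tau^2}\,\sigma(d\tau)$$
for a symmetric positive measure $\sigma$. Integrands are extended continuously to $\tau=0$. This measure satisfies
$$\int(1+\tau^2)\,d\sigma=\int(2+12t)e^{-tr^2}\nu(dt)\lesssim\psi(r^2)=1 .$$
Put $B(\tau)=\tau^{-1}\sum_j\beta_je^{-i\tau s_j}$. Since $\sum\beta_j=0$, we have $\mathcal E=\int|B|^2d\sigma$ and $G'(s)=i\int e^{i\tau s}B\,d\sigma$. By the Cauchy–Schwarz inequality,
$$\|G'\|_\infty+\|G''\|_\infty\lesssim\sqrt{\mathcal E}.\tag{5.3}$$

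*Step 3. The basic inequality.* By Lemma 3.1(b),
$$\alpha_j=\Pi(1-y_jb_0-y_j\rho v_j),\qquad v_j=G(s_j)+O(N^{-2}).$$
Put $\beta_j^\circ=y_j\bar\alpha_i/\rho$ when $x_j$ comes from $\pi_i$. Monotonicity of $\Pi$ gives $(\beta_j^\circ-\beta_j)v_j\ge0$. When $y_j=1$, this product is at least $\ell(v_j)$, where $\ell(v)=|v|\min(|v|,c_1)$ is Lipschitz.

Let $\hat P_i$ be the empirical law of the scores from $\pi_i$. As $n_1\bar\alpha_1=n_2\bar\alpha_2$, summation over $j$ gives
$$\mathcal E+n_1\int\ell(G)\,d\hat P_1\le\frac{n_1\bar\alpha_1}{\rho}\int G\,d(\hat P_1-\hat P_2)+O(N^{-1}).$$
Define
$$\Delta(s)=\sum_{i=1}^2\big|(\hat P_i-P_i)((-\infty,s])\big|,\qquad J=\int|G'|\Delta\,ds.$$
By integration by parts, replacing $\hat P_i$ by $P_i$ changes each integral by $O(J)$. With (5.2), we obtain
$$\frac{\mathcal E}{N}+\int\ell(G)\,dP_1\lesssim J+o(1).\tag{5.4}$$

*Step 4. The function $G$ vanishes on $\pi_1$.* The binomial variance formula gives $E\Delta(s)\lesssim N^{-1/2}e^{-s^2/4}$. Hence the event
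$$\sqrt N\int(1+|s|)\Delta(s)\,ds\le\Lambda\tag{5.5}$$
has probability $1-O(1/\Lambda)$. Fix $\Lambda$. Take any sequence of samples in $\Omega$ satisfying (5.5), and any sequence of choices of $(\psi,C)$.

By (5.3), $J\lesssim\Lambda\sqrt{\mathcal E/N}$. Thus (5.4) gives $\mathcal E=O(N)$ and $\int|G|\,dP_1=O(1)$. The functions $G/\sqrt N$ then have bounded first and second derivatives and tend to zero in $L^1(P_1)$. Since $\omega\to\infty$, every fixed interval has $P_1$-mass bounded below. It follows that $G/\sqrt N$, and then $G'/\sqrt N$, tend to zero locally uniformly.

Splitting $J$ at $|s|=R$ now gives $\limsup J=O(1/R)$ for every $R$. So $J\to0$, and (5.4) implies
$$\int|G|\,dP_1\to0.\tag{5.6}$$

*Step 5. The function $G$ vanishes on $\pi_2$.* We use an elementary periodic version of the Logvinenko–Sereda principle. The functions $1,\cos,\sin$ are linearly independent on $(0,\pi)$. Hence there is a smooth $2\pi$-periodic function $\chi$, vanishing on $[\pi,2\pi]$, with Fourier coefficients $\chi_0=1$ and $\chi_{\pm1}=0$.

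Choose a Schwartz function $V$ with $\hat V=1$ on $[-1+\varepsilon,1-\varepsilon]$ and $\hat V=0$ outside $[-1,1]$. Put $V_\omega(s)=\omega V(\omega s)$ and $g=G\phi$. The Fourier transform of $g-V_\omega*\{g\chi(\omega\,\cdot)\}$ is
$$\{1-\hat V(\tau/\omega)\}\hat g(\tau)-\hat V(\tau/\omega)\sum_{|k|\ge2}\chi_k\hat g(\tau-k\omega).$$
Its $L^1$ norm is at most a constant times $\int_{|\tau|\ge(1-\varepsilon)\omega}|\hat g|$. This integral tends to zero by (5.1), because $g=h+G(0)\phi$, $G(0)=o(\sqrt N)$ and $\omega\gtrsim\log N$. Fourier inversion and (5.6) give, for each fixed $R$,
$$\int_{-R}^R|G|\phi\le\|V\|_{L^1}\|\chi\|_\infty\int|G|\,dP_1+o(1)\to0 .$$

Since $F=b_0+\rho G+o(1)$, the Gaussian measure of $\{F<0\}$ tends to zero. The sequences were arbitrary, so this is uniform in $(\psi,C)$ on the events considered. Use $p_i\le2\phi$, average over $\xi_0$, and let $\Lambda\to\infty$. This proves (a).

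*Step 6. The Gaussian kernel.* Only (5.1) needs a new proof. Put $t=\lambda/\gamma$ and $a=xr$ for any fixed $x>0$. Direct differentiation gives, on $|\operatorname{Im}z|\le a$,
$$|G'(z)|\lesssim N(1+t)e^{t(a^2-r^2)}(1+|z|).$$
Hence $|\hat h(\tau)|\le N^{1-T+Tx^2+o_P(1)}e^{-a|\tau|}$. Under the hypothesis of (b), there are $x>0$ and $\varepsilon\in(0,1)$ with $1-T+Tx^2<(1-\varepsilon)Wx$. This gives (5.1). ∎

**Remark 5.2.** A scale proportional to the trace, such as the median squared distance, has $T=0$. In (E1) it fails for every $W>0$. Every $T\ne1/2$ fails for some $W<1$.

## 6. The limit of bias correction

The bias corrections of Nakayama et al. (2017, 2020) and Nakayama (2026) add a data-dependent constant to the discriminant function. We now allow an arbitrary constant $b'$.

**(E2)** Let $m=1$ and $q_1=3/5$. The score densities satisfy $q_1p_1=\phi(1+\eta)/2$ and $q_2p_2=\phi(1-\eta)/2$, where
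$$\eta(s)=\tfrac15+\tfrac1{10}\sin s+\tfrac12\sin\omega s .$$

Condition (B) holds with $f_N=\eta$. So Corollary 4.2 gives consistency, without any correction, when $\limsup W_N<1$.

**Theorem 6.1.** *Assume (A1)–(A3), (E2) and $\liminf W_N>1$. For the rules with discriminant function $f+b'$,*
$$\liminf_{d\to\infty}E\Big[\inf_{\psi,\,C,\,b'}(e-e_B)\Big]>0 .$$

For small fixed $\delta>0$, call a solution *flat* if $|F(s)-F(0)|\le\delta\rho$ for all $|s|\le1/\delta$. We show that a solution which is not flat changes sign too rarely, and that a flat solution ranks some points in the wrong order. The first two lemmas need only (A1)–(A3) and $m=1$.

Put $A=\sum_{y_j=1}\alpha_j=\sum_{y_j=-1}\alpha_j$ and $w_j=\alpha_j/A$.

**Lemma 6.2.** *Let $a_1=\Pi\{1-F(0)\}$ and $a_2=\Pi\{1+F(0)\}$. On $\Omega$, a flat solution satisfies $|A-n_ia_i|\lesssim\delta\rho N$ and*
$$w_j=\frac{1+O(\delta)}{n_i}\quad(x_j\text{ from }\pi_i,\ |s_j|\le1/\delta),\qquad \sum_{|s_j|>1/\delta}\Big(w_j+\frac1N\Big)(1+|s_j|)\lesssim\delta .$$
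*The constants do not depend on $\delta$.*

*Proof.* The fourth-moment bound gives $\sum_{|s_j|>1/\delta}(1+|s_j|)^2\lesssim\delta^2N$. By Lemma 3.1(a) and the Cauchy–Schwarz inequality,
$$\sum_{|s_j|>1/\delta}(\alpha_j+\rho)(1+|s_j|)\lesssim\delta\rho N.$$
The remaining indices form at least half of each class, and they satisfy $|\alpha_j-a_i|\le2\delta\rho$ by Lemma 3.1(b). Thus $a_i\lesssim\rho$ by Lemma 3.1(a), and $|A-n_ia_i|\lesssim\delta\rho N$. Since $\max(a_1,a_2)\ge\Pi(1)=\rho$, we get $A\gtrsim\rho N$ for small $\delta$. Division by $A$ finishes the proof. ∎

**Lemma 6.3.** *Fix $\delta$ and $a<r$, and put $\Gamma_a(u)=\log\coth\{\pi|u|/(4a)\}$. On $\Omega$, suppose that $|F(s_*)+b'|\ge\delta\rho/2$ for some $|s_*|\le1/\delta$. Then, uniformly in $b'$,*
$$\sum_{u\in\mathbb R:\ F(u)+b'=0}\Gamma_a(u-s_*)\le\log N+O(1).$$

*Proof.* By Lemma 3.1(c), the function
$$\frac{F(z)+b'}{\{F(s_*)+b'\}(z+2ia)^2}$$
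is $O(N)$ on $|\operatorname{Im}z|<a$. Its modulus at $s_*$ is bounded below. Apply (A.3). ∎

In (E2), define
$$U=\{u\in[2.9,3]:\sin\omega u\le-1/\sqrt2\},\qquad U'=\{u'\in[-1,-0.9]:|\sin\omega u'|\le1/20\}.$$
Then $\eta\le-1/20$ on $U$ and $\eta\ge1/20$ on $U'$. Both sets have length bounded below as $\omega\to\infty$.

**Lemma 6.4.** *Under the assumptions of Theorem 6.1, there are $\delta,c>0$ with the following property. For each $(u,u')\in U\times U'$, there is an event $\mathcal A(u,u')\subset\Omega$ of probability at least $c$ on which every flat solution has $F(u)\ge F(u')$.*

*Proof.* Put
$$k_t(s)=e^{-t(u-s)^2}-e^{-t(u'-s)^2},\qquad X_t=\sum_jy_jw_je^{-t(D_{0j}-r^2)}k_t(s_j).$$
Then $F(u)-F(u')=A\int t^{-1}X_te^{-tr^2}\nu(dt)$. It suffices to show that $X_t\ge0$ for all $t>0$. We choose $\delta$ first, then a constant $L$, then an integer $k_0$. The implied constants below depend on none of them.

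*Step 1. The population value.* We claim that
$$V_t:=\int k_t(p_1-p_2)\ge c_2\min(t,t^{-1/2})\quad(t>0)\tag{6.1}$$
for a constant $c_2>0$. We have $p_1-p_2=\frac5{24}\phi(s)(\sin s+5\sin\omega s)$. With $\vartheta=2t/(1+2t)$, Gaussian integration gives $V_t=\frac5{24}(1+2t)^{-1/2}\{v(u)-v(u')\}$, where
$$v(x)=e^{-\vartheta x^2/2}\big\{e^{-(1-\vartheta)/2}\sin\vartheta x+5e^{-(1-\vartheta)\omega^2/2}\sin\vartheta\omega x\big\}.$$

If $\vartheta\le0.99$, the second term is $o(\vartheta)$ uniformly. Since $\sin\vartheta u\ge0$ and $\sin\vartheta u'\le-3\vartheta/4$, we get $v(u)-v(u')\gtrsim\vartheta$.

If $\vartheta>0.99$, replacing $\sin\vartheta\omega u'$ by $\sin\omega u'$ changes $v(u')$ by at most $5(1-\vartheta)\omega e^{-(1-\vartheta)\omega^2/2}=O(1/\omega)$. The braces at $u'$ are therefore at most $-0.77+0.25+o(1)$, so $v(u')\le-0.3$. Also $v(u)\ge-5e^{-4}>-0.1$. This proves (6.1).

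*Step 2. The event.* For a set $I$ of $k_0$ indices from $\pi_2$, let $\mathcal A_I$ be the event that:

1. $|s_j-u'|\le\delta/(2N)$ for all $j\in I$;
2. no other score lies within $\delta/N$ of $u$ or $u'$;
3. for $i=1,2$, $x\in\{u,u'\}$ and every $h>0$, the number of indices $j\notin I$ from $\pi_i$ with $|s_j-x|\le h$ is within $\delta Nh+L$ of $n_iP_i([x-h,x+h])$.

Both densities are at most one, so condition 2 fails with probability at most $4\delta$.

For condition 3, first take $h=l/N$ with $l=0,1,\dots$. The count is binomial with mean at most $2l$. By Bernstein's inequality, it deviates from its mean by more than $(\delta l+L)/2$ with probability at most $2e^{-c'\delta(\delta l+L)}$. Omitting $I$ changes the mean by at most $2k_0h\le\delta Nh/2$. Monotonicity extends the bound to all $h$ at a cost of at most $3$. Summing over $l$, we see that conditions 2 and 3 hold with probability at least $1/2$ for small $\delta$ and large $L=L(\delta)$.

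Condition 1 is independent of these. Since $p_2$ is bounded below near $u'$, it has probability at least $(c''\delta/N)^{k_0}$. The events $\mathcal A_I$ are disjoint, so their union has probability at least
$$\tfrac12\binom{n_2}{k_0}(c''\delta/N)^{k_0},$$
which is bounded away from zero.

Let $\mathcal A(u,u')$ be the intersection of this union with $\Omega$ and $\{\int\Delta\le\delta\}$, where $\Delta$ is defined as in Section 5. The last two events have probability tending to one. We now work on $\mathcal A(u,u')$.

*Step 3. The range $t\le1$.* Here $|k_t(s)|\lesssim t(1+|s|)$ and $|k_t'(s)|\lesssim t$. In $X_t$, replace $e^{-t(D_{0j}-r^2)}$ by $1$, then $w_j$ by $1/n_i$, and then $\hat P_i$ by $P_i$. By Lemma 6.2 and integration by parts, each replacement costs $O(\delta t)$. Hence $X_t\ge\{c_2-O(\delta)\}t\ge0$.

*Step 4. The range $1\le t\le N^2$.* Integrating condition 3 against $2the^{-th^2}dh$ gives, for $x\in\{u,u'\}$,
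$$\sum_{j\notin I,\ x_j\text{ from }\pi_i}e^{-t(x-s_j)^2}=n_i\int e^{-t(x-s)^2}p_i(s)\,ds+O(\delta Nt^{-1/2}+L).\tag{6.2}$$
The main term is $O(Nt^{-1/2})$. For $|s_j|\le1/\delta$, we have $w_je^{-t(D_{0j}-r^2)}=\{1+O(\delta)\}/n_i$. The other scores contribute $O(\delta e^{-t})$, with either their actual weights or the weights $1/n_i$. Each $j\in I$ contributes at least $c_3/N$ to $X_t$, for a constant $c_3>0$. Thus
$$X_t\ge\{c_2-O(\delta)\}t^{-1/2}+\frac{c_3k_0-O(L)}{N}\ge0$$
for small $\delta$ and large $k_0$.

*Step 5. The range $t>N^2$.* For $j\notin I$ and $x\in\{u,u'\}$, condition 2 gives
$$e^{-t(x-s_j)^2}\le e^{-(t-N^2)\delta^2/N^2}e^{-N^2(x-s_j)^2}.$$
By (6.2) at $t=N^2$ and Lemma 6.2, these indices contribute, in absolute value, at most a constant times
$$\frac{1+L}{N}\exp\Big(-\frac{t\delta^2}{N^2}+\frac t{N^3}\Big).$$
The indices in $I$ contribute at least a positive constant times
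$$\frac{k_0}{N}\exp\Big(-\frac{t\delta^2}{4N^2}-\frac t{N^3}\Big).$$
The latter dominates for large $k_0$ and $N$. ∎

*Proof of Theorem 6.1.* Take $\delta$ from Lemma 6.4, and work on $\Omega$.

*Step 1. Solutions that are not flat.* For every $b'$ there is a point $s_*$ as in Lemma 6.3. Consider the intervals
$$I_k=\{s:|\omega s-(k+\tfrac12)\pi|\le\pi/4\},\qquad k\in\mathbb Z,$$
on which $(-1)^k\eta\ge1/20$. Call $I_k$ *lost* if $(-1)^k(F+b')\le0$ throughout it. The zeros of $F+b'$ are isolated, so the rule disagrees with the Bayes rule almost everywhere on a lost interval.

In each interval that is not lost, choose a point $u_k$ with $(-1)^k\{F(u_k)+b'\}>0$. If neither $I_k$ nor $I_{k+1}$ is lost, $F+b'$ has a zero in $(u_k,u_{k+1})$. These zeros are distinct, and each lies within $\pi/\omega$ of $(k+1)\pi/\omega$.

Choose $\varepsilon>0$ with $\log N\le(1-2\varepsilon)r\omega$. Since $\int\Gamma_a=\pi a$, we can fix $a<r$ and $R$ such that $\min(\Gamma_a,R)1_{[-R,R]}$ has integral at least $(1-\varepsilon)\pi r$. Let $Z$ be the number of lost intervals meeting $[s_*-R-1,s_*+R+1]$. A Riemann sum for this function of bounded variation, together with Lemma 6.3, gives
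$$(1-\varepsilon)r\omega-2RZ\le\log N+O(1).$$
So $Z\gtrsim\omega$. These intervals have length $\pi/(2\omega)$ and lie in a fixed bounded set. Hence $\mathcal R(F+b')\gtrsim1$.

*Step 2. Flat solutions.* Let $Y\le1$ be the area of the set of pairs $(u,u')\in U\times U'$ for which $\mathcal A(u,u')$ occurs. For such a pair, $F(u)\ge F(u')$ but $\eta(u)<0<\eta(u')$. Whatever $b'$ is, the rule disagrees with the Bayes rule at $u$ or at $u'$. Thus $Y$ is at most the length of the set of disagreement in $U\cup U'$, and $\mathcal R(F+b')\gtrsim Y$.

*Step 3. Conclusion.* Since $Y=0$ outside $\Omega$, we always have $\inf_{\psi,C,b'}\mathcal R(F+b')\gtrsim Y$. By Fubini's theorem, $EY\ge c|U||U'|\gtrsim1$. Averaging over $\xi_0$ and the training data proves the theorem. ∎

The obstruction also occurs when the score distributions do not change with $N$.

**Corollary 6.5.** *Assume (A1)–(A3), $m=1$ and $q_1\ne q_2$. On $\Omega$, every $F$ has $O(\log N)$ zeros in any fixed bounded interval. If $p_1,p_2=\phi(s)\{1\pm\operatorname{sgn}\sin(1/s)\}$, then $e_B=0$, but with probability tending to one*
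$$\inf_{\psi,C}\{e(1)+e(2)\}\gtrsim1/\log N .$$

*Proof.* Suppose that $|F|\le\delta\rho/2$ on $[-1/\delta,1/\delta]$. Then the solution is flat and $|a_i-\rho|\le\delta\rho$. Lemma 6.2 gives $|q_1-q_2|\lesssim\delta$, which is false for small $\delta$. So Lemma 6.3 applies with $b'=0$. Since $\Gamma_a$ is bounded away from zero on bounded sets, the first claim follows.

Let the integer $k_1\asymp\log N$ bound the number of zeros in $[0,1]$. Group the intervals $(1/\{(k+1)\pi\},1/(k\pi))$, $4k_1\le k<8k_1$, into $2k_1$ adjacent pairs. On at least $k_1$ pairs, $F$ has constant sign, so one interval of the pair is misclassified. Each interval has length $\gtrsim k_1^{-2}$. Hence $\mathcal R(F)\gtrsim1/k_1$ on $\Omega$. Finally, $P(\Omega\mid\text{training data})\to1$ in probability. ∎

## 7. The case of a kernel vote

The two examples are statistically easy.

**Proposition 7.1.** *Assume (A1)–(A3) and $1\le\omega=o(N)$. In (E2), and in (E1) with any class proportions, the rule with discriminant function*
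$$\sum_jy_j\exp(-N\omega\|x_0-x_j\|^2/\lambda)$$
*is consistent.*

*Proof.* Put $t=N\omega$ and $h=(2t)^{-1/2}$, and multiply the function by $N^{-1}(t/\pi)^{1/2}e^{tr^2}$. On $\Omega$, the result is within $O(t/N^3)$, in $L^1(ds)$, of the Gaussian kernel estimator of $q_1p_1-q_2p_2$ with bandwidth $h$.

The target has total variation $O(\omega)$, so the $L^1$ bias is $O(\omega h)$. Since $p_i\le2\phi$, integrating the pointwise standard deviation bounds the expected stochastic error by $O\{(Nh)^{-1/2}\}$. Both bounds tend to zero, and $\mathcal R$ is at most the $L^1$ error. ∎

**Remark 7.2.** Suppose $n_1=n_2$, and use the unnormalized Gaussian kernel with $C\le1/N$. Then $\alpha_j=C$ and $b=0$ are feasible and satisfy (2.2), so this vote is itself an SVM. Imbalance therefore cannot be dropped from the lower bounds. Under imbalance, the constraint $\sum y_j\alpha_j=0$ excludes the vote.

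## 8. Concluding remarks

For imbalanced spiked HDLSS data, the highest frequency that radial kernel SVMs can learn in general is
$$\omega\sim\sqrt{\frac{\lambda}{2\operatorname{tr}(\Sigma_*)}}\;\log N .$$
The hard-margin Gaussian SVM reaches it with $\gamma\sim4\operatorname{tr}(\Sigma_*)/\log N$. The table compares the two sides of the threshold.

| Rule | $\limsup W_N<1$ | $\liminf W_N>1$ and $\omega=o(N)$ |
|---|---|---|
| Gaussian SVM with $\hat\gamma$ | consistent under (B) | strongly inconsistent in (E1) |
| Best radial kernel and soft margin | consistent under (B) | strongly inconsistent in (E1) |
| The same, with the best intercept | consistent under (B) | inconsistent in (E2) |
| Kernel vote | consistent in (E1), (E2) | consistent in (E1), (E2) |

Three questions remain open.

(i) We have not treated the critical case $W_N\to1$.

(ii) The power $N^8$ in (A3) was chosen for convenience. We do not know the weakest relation between $N$ and $d$ under which the threshold persists.

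(iii) If the non-spiked traces differ, the noise itself carries class information. This requires a separate analysis.

## Appendix A. Mathematical tools

### A.1. The Gaussian reproducing kernel Hilbert space

With $\hat g(\tau)=\int g(s)e^{-i\tau^Ts}ds$, the Hilbert space of the kernel $e^{-t\|s-s'\|^2}$ on $\mathbb R^m$ consists of the continuous $L^2$ functions for which
$$\|g\|_t^2=(2\pi)^{-m}(t/\pi)^{m/2}\int|\hat g(\tau)|^2e^{\|\tau\|^2/(4t)}d\tau\tag{A.1}$$
is finite (Wendland, 2005, Theorem 10.12).

If $\|g\|_t\le B$, then $|g|\le B$. After truncating $g+b$ to $[-1,1]$, we may therefore assume $|b|\le B+1$. These functions have Rademacher complexity $O\{(B+1)/\sqrt n\}$ on any $n$ points. Symmetrization and contraction (Bartlett and Mendelson, 2002), applied to each population, give
$$E\sup_{\|g\|_t\le B,\ b\in\mathbb R}\Big|\frac1N\sum_j\{y_j-\overline{g(s_j)+b}\}^2-E\{y-\overline{g(s)+b}\}^2\Big|\lesssim\frac{B+1}{\sqrt N}.\tag{A.2}$$

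### A.2. Jensen's inequality in a strip

Let $g$ be bounded and holomorphic on $|\operatorname{Im}z|<a$, with $g(s_*)\ne0$ at a real point $s_*$. The map $z\mapsto\tanh\{\pi(z-s_*)/(4a)\}$ takes the strip onto the unit disc and $s_*$ to zero. Jensen's formula in the disc gives
$$\sum_{u\in\mathbb R:\ g(u)=0}\Gamma_a(u-s_*)\le\log\frac{\sup|g|}{|g(s_*)|}.\tag{A.3}$$
The identity $\int_0^\infty\log\coth x\,dx=\pi^2/8$ gives $\int_{\mathbb R}\Gamma_a=\pi a$.
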